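# Learning a Samplable Prior for a Gaussian Decoder Is NP-Hard at Every Fixed Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a latent energy-based model requires samples from its prior and its posterior. We show that, in the worst case, training remains intractable when both can be sampled efficiently. For every fixed decoder variance and every fixed $\delta>0$, we construct models for data in $\mathbb R^d$ with a known linear decoder and an explicit smooth energy. The prior, and all but a polynomially small fraction of the posteriors, have Poincaré constant at most $d^\delta$. The learner is told enough to sample the data distribution, and to approximate its density and score at typical points. Even so, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm finds a model within $\mathcal O(\log d)$ nats of the optimal population log-likelihood, provided that the model has an efficient prior sampler and generator, and a decoder variance bounded below by a positive constant. Its architecture and latent dimension are otherwise arbitrary. In the proof, the data form a zero-knowledge proof that a graph is 3-colourable, and samples from any prior that fits them reveal a colouring.

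## 1 INTRODUCTION

Latent energy-based models (LEBMs) generate data in three steps: draw a latent vector from a density proportional to $e^{-U}$, apply a generator, and add Gaussian noise of a prescribed variance (Pang et al., 2020). The last two steps are shared by variational autoencoders, by empirical Bayes models for normal means, and by methods that learn diffusion models from noisy data (Daras et al., 2024; Rozet et al., 2024).

These models are usually trained by maximum marginal likelihood estimation (MMLE). For an LEBM, the likelihood gradient contains one expectation under the posterior and another under the prior. Marks et al. (2025) estimate the first with persistent interacting particles and the second with short Langevin chains. They obtain convergence bounds when the negative joint log-density is smooth and strongly convex in the parameters and latent variables together, and they expect that this condition can be weakened.

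For sampling, convexity can be replaced by an isoperimetric inequality (Chewi et al., 2022). One might hope for the same in training. Suppose that the model is well specified, the decoder is known, and Langevin dynamics mixes quickly for the prior and the posterior. With a fixed decoder, the log-likelihood is even concave in the prior. Can some algorithm then fit the data in polynomial time, if it may use any architecture?

We show that the answer is no, unless $\mathsf{NP}=\mathsf{RP}$. In our examples the data distribution itself is easy to reproduce. The difficulty lies entirely in writing it as a samplable law plus Gaussian noise.

**Contributions.**

- In Section 3, we associate an LEBM with each coloured graph. The construction works for every fixed decoder variance, however small.
- In Section 4.2, we bound the smoothness of its energy and the Poincaré constants of its prior and typical posteriors. For a proper colouring, we show that the data law can be simulated from the graph alone, and that one noise-free sample identifies the noise-free law (Theorem 1).
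- In Section 4.3, we show that any fit with non-negligible overlap with the data law yields a proper colouring (Theorem 2). This gives worst-case hardness under a randomised reduction (Theorem 3). It applies to all learners whose decoder variance is bounded below and whose output has an efficient generator and an efficient prior or posterior sampler (Corollary 1).

**Notation.** We write $\mathcal L(X)$ for the law of $X$, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}\in[0,1]$ for total variation distance. The *overlap* of two densities is $1-\mathrm{TV}(p,q)=\int\min(p,q)$. Each occurrence of $\xi$ is a standard Gaussian vector, independent of the other variables in its expression. Matrix norms are operator norms.

## 2 BACKGROUND

An LEBM with parameter $\theta=(\alpha,\beta)$ and noise level $\sigma$ has joint density

$$p_\theta(x,y)=p_\alpha(x)\,\mathcal N\big(y;g_\beta(x),\sigma^2I\big),\qquad p_\alpha\propto e^{-U_\alpha},\tag{1}$$

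where $y\in\mathbb R^d$. In our lower bounds, the learner may use any probability measure as $p_\alpha$.

### 2.1 Maximum marginal likelihood estimation

For independent observations $y_1,\dots,y_M$ from $p_{\rm data}$, the population and empirical objectives are

$$\ell(\theta)=\mathbb E_{p_{\rm data}}\log p_\theta(Y),\qquad \ell_M(\theta)=\frac1M\sum_{i=1}^M\log p_\theta(y_i).$$

In a well-specified model, $\max\ell-\ell(\theta)=\mathrm{KL}(p_{\rm data}\|p_\theta)$. The Bretagnolle–Huber inequality

$$1-\mathrm{TV}(p,q)\ge\tfrac12e^{-\mathrm{KL}(p\|q)}\tag{2}$$

turns a likelihood guarantee into an overlap guarantee.

### 2.2 Sampling via Langevin dynamics

A law has Poincaré constant at most $C$ if $\mathrm{Var}f\le C\,\mathbb E\|\nabla f\|^2$ for all smooth $f$. We use three standard facts (Bakry et al., 2014):

- $\mathcal N(0,tI)$ has constant $t$.
- A product measure has the largest constant of its factors.
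- Reweighting a law by a function with values in $[t,Rt]$ multiplies its constant by at most $R$.

The unadjusted Langevin algorithm samples a law in time polynomial in the dimension, the Poincaré constant, the smoothness of the energy, the inverse accuracy and an initial Rényi divergence (Chewi et al., 2022). We use this only to interpret Theorem 1.

## 3 THE CONSTRUCTION

Fix rational constants $\sigma>0$, $\sigma_0\in(0,\sigma]$ and $\delta\in(0,1)$. The true model has noise level $\sigma$, and the learner may use any noise level of at least $\sigma_0$. Implicit constants and degrees of polynomials may depend on these three numbers.

Let $\Gamma$ be a graph on vertices $1,\dots,n$, with edges numbered $e=1,2,\dots$. Throughout, $n$ is sufficiently large. We take the three colours to be the transpositions in the symmetric group $S_3$. A colouring $c=(c_v)$ is *proper* if adjacent vertices have different colours.

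### 3.1 A Locally Checkable Encoding

We spread each colour along a path in a grid, and express it at each point relative to a separate reference frame.

The points of $\{0,\dots,n^3\}^3$ are called *sites*. A *bond* is a pair $(r,r')$ of sites such that $r'-r$ is a standard basis vector. The *wire* of a vertex $v$ is the connected set consisting of:

- the row $\{(i,nv,0):0\le i\le n^3\}$;
- the riser $\{(ne,nv,i):0\le i\le n\}$, for each edge $e$ containing $v$;
- the bridge $\{(ne,i,n):nv\le i\le nv'\}$, for each edge $e=\{v,v'\}$ with $v<v'$.

For an edge $e=\{v,v'\}$ with $v<v'$, the two wires meet at the *junction* $(ne,nv',n)$.

A labelling assigns an element $z_{rr'}\in S_3$ to each bond, and an element $z_{v,r}\in S_3$ to each vertex $v$ and site $r$ of its wire. We index the labels by $j=1,\dots,m$, where $m=\Theta(n^9)$. Given frames $\gamma_r\in S_3$, the *ideal labelling* of $c$ is

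$$z_{rr'}=\gamma_{r'}\gamma_r^{-1},\qquad z_{v,r}=\gamma_rc_v\gamma_r^{-1}.\tag{3}$$

If $c$ is proper, it passes the following checks.

1. The two increasing paths across each unit square have the same product of bond labels, with later bonds multiplied on the left.
2. Each $z_{v,r}$ is a transposition.
3. For each bond within the wire of $v$, we have $z_{v,r'}=z_{rr'}z_{v,r}z_{rr'}^{-1}$.
4. At each junction, the two wire labels differ.

There are $\mathcal O(m)$ checks, each involving at most four distinct labels. Any labelling that passes them all determines a proper colouring (Lemma 1).

### 3.2 The Latent Energy-Based Model

Each label will be stored as the position of one spike among many coordinates. The spike is invisible at the noise level of the data, but becomes visible once a little noise is removed. Set

$$s^2=1+\sigma^2,\qquad \tau^2=\sigma_0^2/2,\qquad s_1^2=s^2-\tau^2,$$

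so that $1<s_1<s$. Fix rationals $a',a$ with $s_1<a'<a<s$. For an integer $W$ chosen below, define the spike height and the detection threshold by

$$A=a\sqrt{2\log W},\qquad A'=a'\sqrt{2\log W}.$$

Each label has a *block* of $6W$ coordinates, indexed by $(z,i)\in S_3\times\{1,\dots,W\}$. We call $z$ the *symbol* of the position $(z,i)$. With $\varepsilon=m^{-2}$, let

$$\mu(z',i\mid z)=\frac{1-\varepsilon}{W}\mathbf 1\{z'=z\}+\frac{\varepsilon}{6W}.$$

One *copy* $(u,w)$ of the latent vector is generated as follows.

1. Draw a standard Gaussian vector $u=(u_{r,\gamma})$, indexed by sites and elements of $S_3$.
2. Independently for each label $j$, draw a frame at each of its one or two sites $r$, with probabilities proportional to $\exp(m^2u_{r,\gamma})$. Define $z_j$ from these frames by (3).
3. Independently for each $j$, draw a position from $\mu(\cdot\mid z_j)$. Let $S_j\in\mathbb R^{6W}$ equal $A$ at that position and zero elsewhere.
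4. Set $w=S+\xi$, where $S=(S_1,\dots,S_m)$.

For a choice $\gamma$ of frames at the sites of $j$, let $z_j(\gamma)$ be the label in (3), and let $u_j(\gamma)$ be the sum of $u_{r,\gamma_r}$ over those sites. Up to an additive constant, the energy of one copy is

$$\frac{\|u\|^2+\|w\|^2}{2}-\sum_{j=1}^m\log\frac{\sum_{\gamma,z,i}\mu(z,i\mid z_j(\gamma))\,e^{m^2u_j(\gamma)+Aw_{j,z,i}}}{\sum_\gamma e^{m^2u_j(\gamma)}}.\tag{4}$$

The full latent vector $x$ consists of $K$ independent copies, and $U_c$ is the sum of their energies. The generator is the projection onto the $w$-coordinates. Thus

$$y=w+\sigma\xi\in\mathbb R^d,\qquad d=6WmK.$$

We write $p_c$ for the density of $y$.

### 3.3 Choice of Parameters

Let $\lambda\in(0,1]$ be the constant in Lemma 3, which does not depend on $n$ or $W$. Choose, in this order,

$$\nu=\Big\lceil\max\Big\{59,\frac{4s^2+1}{\delta}\Big\}\Big\rceil,\qquad b=\Big\lceil\frac2\lambda\Big(\nu+\frac{\nu+2}{\delta}\Big)\Big\rceil,$$

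and then an integer $\kappa$ such that $W=n^\kappa$ satisfies

$$W^{\lambda/2}\ge15\,m^6(6m^2)^b\tag{5}$$

for all large $n$. Finally, set $K=W^\nu$. Then $W^\nu\le d\le W^{\nu+2}$, so $d$ and $n$ are polynomially related.

## 4 COMPLEXITY ANALYSIS

### 4.1 Assumptions

Theorems 1 and 2 are unconditional. The hardness statements use one of the following hypotheses.

**A1.** $\mathsf{NP}\ne\mathsf{RP}$.

**A2.** No bounded-error randomised algorithm decides 3-colourability of $n$-vertex graphs in time $2^{o(n)}$.

Assumption A2 follows from the randomised exponential time hypothesis (Impagliazzo et al., 2001).

**Remark 1 (Precision).** Algorithms are randomised Turing machines that read real inputs to as many bits as their running time allows. We describe our reductions in exact arithmetic. They use Gaussian and uniform draws, elementary functions, and comparisons against continuous random variables. Carrying polynomially many additional bits therefore changes the laws of their rounded outputs by an exponentially small amount, which the bounds below absorb. ◇

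### 4.2 Tractability of the model

**Theorem 1.** *For every graph $\Gamma$ there is a set $\mathcal Y\subset\mathbb R^d$ such that the following hold for every colouring $c$, proper or not.*

*(a) Given $(\Gamma,c)$, both $U_c$ and $\nabla U_c$ can be evaluated in polynomial time. Moreover, $\|\nabla^2U_c\|\le d^\delta$ everywhere.*

*(b) We have $p_c(\mathcal Y)\ge1-d^{-1/\delta}$. The prior, and the posterior given any $y\in\mathcal Y$, have Poincaré constant at most $d^\delta$.*

*If $c$ is proper, then algorithms that know only $\Gamma$ can do the following.*

*(c) Sample from a law within total variation $2^{-n}$ of $p_c$, in polynomial time.*

*(d) Given $y\in\mathcal Y$ and $\eta\in[2^{-n},1]$, compute $\log p_c(y)$ and $\nabla\log p_c(y)$ to accuracy $\eta$ with probability at least $1-2^{-n}$, in time polynomial in the input length and $1/\eta$.*

*(e) Given one noise-free sample $w$, output with probability $1-o(1)$ a colouring that induces exactly the law of $w$, in polynomial time.*

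*Proof.* See Appendix B.1. ∎

**Remark 2 (Both samplers are efficient).** The prior and posterior energies are each a quadratic plus a function with polynomial Lipschitz constant. The Gaussian defined by the quadratic therefore has polynomial Rényi divergence from the target. By Section 2.2, Langevin dynamics samples the prior and the posteriors in (b) in polynomial time, at every value of the parameter $c$. ◇

### 4.3 Hardness of training

The central fact is that every way of fitting the data exposes a proper colouring.

**Theorem 2.** *There is a randomised polynomial-time procedure with the following property. Let $c$ be proper, and let $Z$ be any random vector in $\mathbb R^d$ such that*

$$\mathrm{TV}\big(p_c,\mathcal L(Z+\sigma_0\xi)\big)\le1-\eta.\tag{6}$$

*On input $(\Gamma,Z)$, the procedure returns a proper colouring of $\Gamma$ with probability at least $\eta/2-2^{-n}$.*

*Proof.* See Appendix B.2. ∎

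We outline the argument. The procedure adds noise of variance $\tau^2$ to $Z$, thresholds at $A'$, and reads off labels. A nonnegative polynomial of degree four in the thresholded bits vanishes exactly when these labels pass every check. Its expectation can be estimated from $Z+\sigma_0\xi$ by a polynomially bounded statistic. Averaging that statistic over the $K$ copies gives a test. The data pass it, and $Z+\sigma_0\xi$ almost never passes it unless some copy of $Z$ is likely to round to a valid labelling.

By Theorem 1(c), the training data can be produced without knowing a colouring. A successful learner would therefore solve 3-colouring.

**Theorem 3.** *Consider algorithms that receive $\Gamma$ and independent samples from $p_c$, and output a vector $Z\in\mathbb R^d$. The law of $Z$ is taken over both the samples and the algorithm's randomness.*

*(a) Under A1, for every constant $C$, no polynomial-time algorithm achieves (6) with $\eta=d^{-C}$ for all sufficiently large properly coloured graphs.*

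*(b) Under A2, there is $\delta'>0$ such that no algorithm running in time $\exp(d^{\delta'})$ achieves (6) with $\eta=\exp(-d^{\delta'})$ for all such graphs.*

*Proof.* See Appendix B.3. ∎

To translate this into a statement about training, call a model *admissible* if it has the form (1), with a polynomial-time generator and a noise level of at least $\sigma_0$. Its prior is *samplable* if it is supplied with a routine that samples it to total variation error $\eta$ in time polynomial in $d$ and $1/\eta$.

**Corollary 1.** *Assume A1 and fix $C>0$. No polynomial-time learner, given $\Gamma$ and $M\ge3$ samples from $p_c$, can meet any one of the following goals with probability at least $1/2$ for all sufficiently large properly coloured graphs.*

*(a) Output an admissible model with a samplable prior and $\mathrm{KL}(p_c\|p_\theta)\le C\log d$.*

*(b) Output an admissible model with a samplable prior, described by at most $M$ bits in a fixed encoding, such that*

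$$\ell_M(\theta)\ge\frac1M\sum_{i=1}^M\log p_c(y_i)-C\log d.$$

*(c) Output an admissible model and a polynomial-time randomised map with output law $\mathsf R(\cdot\mid y)$, such that*

$$2\,\mathrm{TV}(p_c,p_\theta)+\mathbb E_{Y\sim p_c}\mathrm{TV}\big(\mathsf R(\cdot\mid Y),p_\theta(\cdot\mid Y)\big)\le1-d^{-C}.$$

*Proof.* See Appendix B.4. ∎

**Remark 3 (Particle algorithms).** Theorem 3 applies when $Z$ is the image under the learned generator of a prior sample or of a randomly chosen posterior particle. It thus covers the algorithm of Marks et al. (2025), with any networks, step sizes and polynomial budget. In a polynomial-time guarantee, joint convexity cannot be replaced by well-specification together with the smoothness and isoperimetry in Theorem 1. ◇

**Remark 4 (Local maxima are not the cause).** Let $\pi_\star$ be the law of $w$. Starting from $\pi_0=\mathcal N(0,I)$, exact population EM iterates

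$$\pi_{k+1}(\mathrm dw)=\pi_k(\mathrm dw)\int\mathcal N(y;w,\sigma^2I)\frac{p_c(y)}{p_k(y)}\,\mathrm dy,\qquad p_k=\pi_k*\mathcal N(0,\sigma^2I).$$

Jensen's inequality gives the classical bound (Csiszár and Tusnády, 1984)

$$\mathrm{KL}(p_c\|p_k)\le\mathrm{KL}(\pi_\star\|\pi_k)-\mathrm{KL}(\pi_\star\|\pi_{k+1}).$$

Since $\mathrm{KL}(\pi_\star\|\pi_0)\le KmA^2/2\le d$, one of the first $d$ iterates is within one nat of optimal. Under A1, no polynomial-time learner can sample these iterates, although both $\pi_0$ and $\pi_\star$ have efficient samplers. ◇

**Remark 5 (The restrictions are needed).** If the learner may use zero decoder noise, Theorem 1(c) already gives an exponentially accurate fit. If no sampler is required, the uniform mixture of our priors over all proper colourings is specified by $\Gamma$ alone. By Theorem 1(c), it fits $p_c$ to total variation $2^{1-n}$. ◇

## 5 RELATED WORKS

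**Particle algorithms for MMLE.** Kuntz et al. (2023) and Akyildiz et al. (2025) evolve parameters together with posterior particles. Caprio et al. (2025) prove convergence of the underlying flow under a functional inequality that couples the two, and Marks et al. (2025) treat energy-based priors. Fan et al. (2023) learn a nonparametric product prior alongside a Langevin chain. Our results show that isoperimetry in the latent variable alone cannot support a general polynomial-time theory.

**Deconvolution and Gaussian mixtures.** Recovering a prior from Gaussian-corrupted samples has logarithmic minimax rates (Carroll and Hall, 1988). That statistical obstruction is absent here, since any prior that explains the data is acceptable. Polyanskiy and Sellke (2025) and Gupta and Mukherjee (2026) give certified algorithms for the nonparametric maximum likelihood estimator. Do and Dao (2026) estimate Gaussian location mixtures in time polynomial in the number of components. Our mixtures have exponentially many components.

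**Computational lower bounds.** Bresler et al. (2014) and Montanari (2015) prove hardness of fitting graphical models from moments. There, the learner has no samples. Bruna et al. (2021) and Chen et al. (2022) give cryptographic and statistical-query lower bounds in which the data law itself is hard to learn. Gupta et al. (2024) show, assuming one-way functions, that posterior sampling from linear measurements can be hard for a given prior. To our knowledge, Theorem 3 is the first hardness result for Gaussian decoders that holds with a tractable data law and an unrestricted learner architecture.

**Sources of the techniques.** Randomly permuting colours is the zero-knowledge protocol of Goldreich et al. (1991). Locally simulatable proofs appear in Kilian et al. (1997). Broadbent and Grilo (2020) use local simulatability to prove hardness of a marginal consistency problem, which is the closest precedent for our reduction. The labels (3) form a flat lattice gauge field, as in Kitaev (2003), and the spike encoding is a wiretap code in the sense of Wyner (1975). We simulate noisy observations by randomly revealing labels, following Duc et al. (2014). Lemma 4 is a deconvolution kernel in the manner of Stefanski and Carroll (1990).

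## 6 CONCLUSION

We have shown that, in the worst case, finding a samplable prior for a Gaussian decoder of fixed variance is NP-hard under randomised reductions. This holds for well-specified LEBMs whose priors and typical posteriors mix in polynomial time, and whose data law is tractable. Fast samplers alone therefore do not make training tractable.

The polynomials in the reduction have large degree, and we make no claim about natural datasets. The result also leaves open whether log-concavity of the true prior in the latent variable alone permits efficient training, and how quickly the decoder variance must vanish with the dimension for the obstruction to disappear.

# Supplementary Material

## A Preliminary results

### A.1 Decoding a labelling

**Lemma 1.** *From a labelling that passes all checks, one can compute a proper colouring in polynomial time. For an ideal labelling of $c$, the result is $(tc_vt^{-1})_v$ for some $t\in S_3$.*

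*Proof.* Let $\gamma'_r$ be the product of the bond labels along an increasing path from the origin to $r$. Any two such paths are related by exchanges of consecutive steps, so check 1 makes $\gamma'_r$ independent of the path. Hence $z_{rr'}=\gamma'_{r'}(\gamma'_r)^{-1}$ for every bond.

By check 3 and connectivity, $c'_v=(\gamma'_r)^{-1}z_{v,r}\gamma'_r$ is the same at all sites $r$ of the wire of $v$. It is a transposition by check 2, and $c'$ is proper by check 4. For the labelling (3), we have $\gamma'_r=\gamma_r\gamma_0^{-1}$, and so $c'_v=\gamma_0c_v\gamma_0^{-1}$. ∎

### A.2 Simulating a few labels

**Lemma 2.** *Let $c$ be proper, and let $J$ be a set of fewer than $n$ label indices. The joint law of $(z_j)_{j\in J}$ in Section 3.2 can be sampled in polynomial time from $\Gamma$ and $J$ alone.*

*Proof.* Join two sites when the bond between them belongs to $J$. Every resulting component has $\ell^1$-diameter less than $n$, and each label in $J$ has all its sites in one component. Labels in different components are independent, because they depend on disjoint parts of $u$.

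We first show that a component meets at most two wires, and that any two wires it meets belong to adjacent vertices. Take sites on the wires of distinct vertices $v,v'$ at distance less than $n$. A row differs from every row or riser of another vertex by at least $n$ in the second coordinate. It differs from every bridge by $n$ in the third. Both sites therefore lie on risers or bridges.

Risers and bridges of different edges differ by at least $n$ in the first coordinate. So $\{v,v'\}$ is an edge $e$, and both sites have first coordinate $ne$. If the component also met a third wire, the site of $v$ would have first coordinate $ne'$ for another edge $e'$. This is impossible.

Now fix a component and $t\in S_3$. Replacing $u_{r,\gamma}$ by $u_{r,\gamma t^{-1}}$ at all its sites preserves the law of $u$. Thus the joint law of the frames drawn there is invariant under simultaneous right multiplication by $t$. In (3), this operation leaves the bond labels unchanged and replaces each $c_v$ by $tc_vt^{-1}$.

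Conjugation is transitive on ordered pairs of distinct transpositions. We may therefore treat each component separately, give its at most two wires arbitrary distinct colours, and run steps 1 and 2 of Section 3.2. ∎

### A.3 Hiding and detecting a spike

Let $\varphi$ be the density of $\mathcal N(0,s^2I_{6W})$, and let $\mathbf e_{z,i}$ be the standard basis vectors. Given the labels, the blocks of $y$ are independent. A block with label $z$ has density

$$f_z(y)=\sum_{z',i}\mu(z',i\mid z)\,\varphi(y-A\mathbf e_{z',i}).$$

Write $f_+=\max_zf_z$ and $f_-=\min_zf_z$. Since $\varepsilon/(6W)\le\mu\le1/W$, we have

$$f_+/f_-\le6m^2\quad\text{everywhere}.\tag{7}$$

**Lemma 3.** *There is $\lambda\in(0,1]$, depending only on $s_1,a',a,s$, such that for all large $W$,*

$$\int(f_+-f_-)\le W^{-\lambda},\tag{8}$$

$$\mathbb P(s_1\xi\ge A')\le W^{-1-\lambda},\qquad\mathbb P(A+s_1\xi<A')\le W^{-\lambda}.\tag{9}$$

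*Proof.* The Gaussian tail bound shows that the probabilities in (9) are at most $W^{-(a')^2/s_1^2}$ and $W^{-(a-a')^2/s_1^2}$. Since $s_1<a'<a$, this proves (9) for small $\lambda$.

For (8), fix $z$ and let $L_i=\varphi(y-A\mathbf e_{z,i})/\varphi(y)$. Under $\varphi$, these variables are independent and identically distributed with mean one. Choose $p\in(1,2)$ with $pa^2<s^2$. Since $\mathbb EL_i^p=W^{p(p-1)a^2/s^2}$,

$$\zeta:=W^{1-p}\,\mathbb EL_i^p=W^{-(p-1)(1-pa^2/s^2)}$$

is a negative power of $W$. Truncation at $W$ gives

$$\mathbb E[L_i\mathbf 1\{L_i>W\}]\le\zeta,\qquad W^{-1}\mathbb E[L_i^2\mathbf 1\{L_i\le W\}]\le\zeta.$$

Hence $\mathbb E|W^{-1}\sum_iL_i-1|\le2\zeta+\sqrt\zeta\le3\sqrt\zeta$.

Each $f_z/\varphi$ is a convex combination of such averages, so $\int|f_z-\varphi|\le3\sqrt\zeta$. Finally, $f_+-f_-\le\sum_z|f_z-\varphi|$. The integral in (8) is therefore at most $18\sqrt\zeta$, which proves (8) for small $\lambda$. ∎

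We also record that spikes usually carry ideal labels. Let $z^\star$ be the ideal labelling of $c$ with frames $\gamma_r^\star=\arg\max_\gamma u_{r,\gamma}$. There are 15 pairs of elements in $S_3$, and each difference $u_{r,\gamma}-u_{r,\gamma'}$ has density at most $(4\pi)^{-1/2}$. A frame drawn at $r$ therefore differs from $\gamma_r^\star$ with probability at most

$$15\,\mathbb Ee^{-m^2|u_{r,\gamma}-u_{r,\gamma'}|}\le\frac{30}{\sqrt{4\pi}\,m^2}\le\frac9{m^2}.$$

Allowing for two frames and for the uniform part of $\mu$, we obtain

$$\mathbb P(\text{the spike in block }j\text{ has a symbol other than }z_j^\star)\le19/m^2.\tag{10}$$

### A.4 Estimating a threshold through the decoder noise

Let $h(t)=\mathbb P(t+\tau\xi\ge A')$ for $t\in\mathbb R$.

**Lemma 4.** *For $W\ge2$, there is a function $H:\mathbb R\to\mathbb R$ such that, for all $t$,*

$$|H(t)|\le W^6,\qquad|\mathbb EH(t+\sigma_0\xi)-h(t)|\le W^{-6}.$$

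*Proof.* Fourier inversion gives

$$h(t)=\frac12+\frac1\pi\int_0^\infty e^{-\tau^2\omega^2/2}\,\frac{\sin(\omega(t-A'))}{\omega}\,\mathrm d\omega.$$

Choose $\Omega>0$ with $e^{\tau^2\Omega^2/2}=W^6$, and define

$$H(t)=\frac12+\frac1\pi\int_0^\Omega e^{\tau^2\omega^2/2}\,\frac{\sin(\omega(t-A'))}{\omega}\,\mathrm d\omega.$$

Gaussian smoothing with variance $\sigma_0^2=2\tau^2$ multiplies the integrand by $e^{-\tau^2\omega^2}$. The error is thus at most

$$\frac1\pi\int_\Omega^\infty\frac{e^{-\tau^2\omega^2/2}}{\omega}\,\mathrm d\omega\le\frac{W^{-6}}{\pi\tau^2\Omega^2}\le W^{-6}.$$

The integral of $\sin(\omega t)/\omega$ over any subinterval of $(0,\infty)$ has absolute value at most 2. The weight $e^{\tau^2\omega^2/2}$ is positive and increasing, so the second mean value theorem gives $|H|\le\frac12+\frac2\pi W^6\le W^6$. ∎

## B Proofs

### B.1 Proof of Theorem 1

**Part (a).** Formula (4) has polynomially many terms. Each logarithm in it is a difference of two log-sum-exp functions of affine forms, whose gradients have squared norm at most $2m^4+A^2$. The Hessian of a log-sum-exp function is a covariance matrix of those gradients. Since $\nabla^2U_c$ is block diagonal over the copies,

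$$\|\nabla^2U_c\|\le1+m(2m^4+A^2)\le W\le d^\delta.$$

**Part (b): the set $\mathcal Y$.** Let $R_j=f_+(y_j)/f_-(y_j)$, and call block $j$ *unbalanced* if $R_j>1+1/m$. Let $\mathcal Y$ consist of the observations with at most $b$ unbalanced blocks in each copy.

At an unbalanced block, $f_z\le f_+\le(m+1)(f_+-f_-)$. Given the labels, blocks are therefore unbalanced independently, each with probability at most $(m+1)W^{-\lambda}$ by (8). A union bound and (5) give

$$p_c(\mathcal Y^{\mathsf c})\le K\big(m(m+1)W^{-\lambda}\big)^b\le W^{\nu-\lambda b/2}\le W^{-(\nu+2)/\delta}\le d^{-1/\delta}.$$

By (7), every copy of an observation in $\mathcal Y$ satisfies

$$\prod_{j=1}^mR_j\le e\,(6m^2)^b.\tag{11}$$

**Part (b): the Poincaré inequality.** The prior and the posterior are products over copies, so it suffices to treat one copy. We bound the constant of the marginal of $u$, then that of $w$ given $u$, and combine the two.

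Under the prior, $u$ is standard Gaussian. Under the posterior, its density is multiplied by $\prod_j\mathbb E[f_{z_j}(y_j)\mid u]$, whose $j$th factor lies between $f_-(y_j)$ and $f_+(y_j)$. By (11), both marginals have Poincaré constant at most $C_u=e(6m^2)^b$.

Next, consider any mixture of Gaussians with covariance $tI$, weights $\rho_i$, and means at pairwise distance at most $\Delta$. We use an argument of Bardet et al. (2018). The $\chi^2$-divergence between two components is at most $e^{\Delta^2/t}-1$, so Cauchy–Schwarz gives

$$(\mathbb E_if-\mathbb E_{i'}f)^2\le(e^{\Delta^2/t}-1)\mathrm{Var}_if.$$

Consequently,

$$\mathrm{Var}f=\sum_i\rho_i\mathrm{Var}_if+\frac12\sum_{i,i'}\rho_i\rho_{i'}(\mathbb E_if-\mathbb E_{i'}f)^2\le t\,e^{\Delta^2/t}\,\mathbb E\|\nabla f\|^2.$$

Given $u$, the blocks of $w$ are independent mixtures of this kind. Under the prior, $t=1$ and $\Delta^2=2A^2$. Under the posterior, $t=\sigma^2/s^2$ and the means are $(\sigma^2A\mathbf e_{z,i}+y_j)/s^2$, so $\Delta^2/t\le2A^2$. In both cases, the conditional Poincaré constant is at most $C_w=e^{2A^2}=W^{4a^2}$.

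Let $V$ be the prior or posterior energy of the copy, and set $F(u)=\mathbb E[f\mid u]$. Then

$$\nabla F=\mathbb E[\nabla_uf\mid u]-\mathrm{Cov}(f,\nabla_uV\mid u).$$

The part of $\nabla_uV$ that depends on $w$ comes from the numerators in (4), and has norm at most $\sqrt2\,m^3$. Hence

$$\|\nabla F\|^2\le2\,\mathbb E[\|\nabla_uf\|^2\mid u]+4m^6\,\mathrm{Var}(f\mid u).$$

The law of total variance now yields

$$\mathrm{Var}f\le(1+4m^6C_u)C_w\,\mathbb E\|\nabla_wf\|^2+2C_u\,\mathbb E\|\nabla_uf\|^2\le5m^6C_uC_w\,\mathbb E\|\nabla f\|^2.$$

By (5) and the choice of $\nu$, this constant is at most $W^{4s^2+1}\le d^\delta$.

**Part (c).** Let $f_\circ=(1-\varepsilon)f_-$ and $\varrho=1-\int f_\circ$. By (8) and (5), $\varepsilon\le\varrho\le2\varepsilon$. For every $z$,

$$f_z=(1-\varrho)\,\frac{f_\circ}{1-\varrho}+\varrho\,\frac{f_z-f_\circ}{\varrho}.$$

Neither the first component nor its weight depends on $z$. The set $J$ of blocks that use the second component is therefore independent of the labels, and only the labels in $J$ affect $y$. We simulate one copy as follows.

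1. For each $j$, draw $y_j$ from $f_{\rm id}$ and keep it with probability $f_\circ(y_j)/f_{\rm id}(y_j)$. Let $J$ be the set of blocks not kept.
2. If $|J|\ge n$, abort. Otherwise draw $(z_j)_{j\in J}$ using Lemma 2.
3. For each $j\in J$, repeatedly draw $y_j$ from $f_{z_j}$ and accept it with probability $1-f_\circ(y_j)/f_{z_j}(y_j)$. Abort after $m^3$ rejections.

On aborting, output zero. This procedure can be coupled with an exact sample so that they agree unless it aborts.

Step 2 aborts with probability at most $(m\varrho)^n\le(2/m)^n$. Each trial in step 3 succeeds with probability $\varrho\ge m^{-2}$, so that step aborts with probability at most $me^{-m}$. Over all copies, the error is at most $K\big((2/m)^n+me^{-m}\big)\le2^{-n}$. The procedure runs in polynomial time on every graph, whether or not it is 3-colourable.

**Part (d).** The log-density is a sum over copies, so we again treat one copy. Put $\psi_j(z)=f_z(y_j)/f_+(y_j)\in[1/R_j,1]$, and define

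$$P_{j,z}=\mathbb E\Big[\mathbf 1\{z_j=z\}\prod_i\psi_i(z_i)\Big],\qquad P=\sum_zP_{j,z}.$$

The density of the copy is $P\prod_jf_+(y_j)$. Block $j$ of its score is

$$-\frac{y_j}{s^2}+\sum_z\frac{P_{j,z}}P\Big(\nabla\log f_z(y_j)+\frac{y_j}{s^2}\Big).$$

The vectors in parentheses have norm at most $A$. Also $P\ge1/W$, by (11) and (5). It therefore suffices to estimate every $P_{j,z}$ to additive accuracy $\eta/\mathrm{poly}(d)$.

Let $V_1,\dots,V_m$ be independent and uniform on $[0,1]$. Then $P_{j,z}$ is the probability that $z_j=z$ and $V_i\le\psi_i(z_i)$ for all $i$. Given the $V_i$, this event depends only on $z_j$ and on those labels with $V_i>1/R_i$.

At most $b$ blocks are unbalanced, and every other block satisfies $V_i>1/R_i$ with probability at most $1/m$. Thus fewer than $n$ labels are needed, except with probability $1/(n-b-1)!$. Lemma 2 then simulates the event, with a bias smaller than $2^{-n}/\mathrm{poly}(d)$. Averaging $\mathrm{poly}(d,1/\eta)$ independent trials and applying Hoeffding's inequality proves the claim.

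**Part (e).** Threshold one copy of $w=S+\xi$ at $A'$. Since $1<s_1$, equations (9) and (10) show that this recovers $z^\star$ with probability $1-\mathcal O(mW^{-\lambda}+1/m)=1-o(1)$. Lemma 1 then returns a conjugate of $c$. The symmetry in the proof of Lemma 2, applied to all sites at once, shows that conjugate colourings give the same law of $w$. ∎

### B.2 Proof of Theorem 2

**The procedure.** Let $D=6Wm$. For $x\in\mathbb R^D$, define its rounding $B(x)\in\{0,1\}^D$ by

$$B(x)_{j,z,i}=\mathbf 1\{x_{j,z,i}+\tau\xi_{j,z,i}\ge A'\}.$$

Call a bit vector *valid* if each block has exactly one nonzero bit and the symbols of these bits pass all checks. The procedure rounds each of the $K$ copies of $Z$. If any result is valid, it applies Lemma 1.

**A polynomial that detects invalid vectors.** For $B\in\{0,1\}^D$, let $N_{j,z}=\sum_iB_{j,z,i}$. Identify each check $\mathcal C$ with the labels it involves, and set

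$$Q(B)=\sum_j\Big(\sum_zN_{j,z}-1\Big)^2+\sum_{\mathcal C}\ \sum_{(z_j)_{j\in\mathcal C}\text{ failing }\mathcal C}\ \prod_{j\in\mathcal C}N_{j,z_j}.$$

This is a nonnegative integer, and it is zero exactly when $B$ is valid.

Replace each squared bit by the bit itself. Then $Q$ becomes a multilinear polynomial of degree at most four, which we regard as a function on $\mathbb R^D$. The absolute values of its coefficients sum to $\mathcal O(mW^4)\le W^5$.

For fixed $x$, the rounded bits are independent. With $h$ applied coordinatewise, this gives

$$q(x):=\mathbb EQ(B(x))=Q(h(x)),\qquad\mathbb P(B(x)\text{ is not valid})\le q(x).\tag{12}$$

**An estimator of $q$.** Define $T(y)=Q(H(y))$, with $H$ from Lemma 4 applied coordinatewise. Then $|T|\le W^{29}$.

The coordinates of $x+\sigma_0\xi$ are independent and $Q$ is multilinear. So $\mathbb ET(x+\sigma_0\xi)$ equals $Q$ evaluated at a vector whose coordinates are within $W^{-6}$ of those of $h(x)\in[0,1]^D$. Hence, for every $x\in\mathbb R^D$,

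$$|\mathbb ET(x+\sigma_0\xi)-q(x)|\le W^5\big((1+W^{-6})^4-1\big)\le5/W.\tag{13}$$

**The estimator is small on the data.** One copy of the data has the law of $X^\circ+\sigma_0\xi$, where

$$X^\circ=S+\sqrt{s^2-\sigma_0^2}\;\xi.$$

The rounding $B(X^\circ)$ thresholds $S$ plus Gaussian noise of variance $s^2-\sigma_0^2+\tau^2=s_1^2$. We bound the two sums in $Q$ conditionally on $S$.

In a given block, let $G$ count the nonzero bits away from the spike, and let $G'$ indicate that the spike is missed. By (9), $G$ is binomial with mean at most $6W^{-\lambda}$, and $\mathbb EG'\le W^{-\lambda}$. The contribution of this block to the first sum is

$$\mathbb E(G-G')^2\le\mathbb EG^2+\mathbb EG'=\mathcal O(W^{-\lambda}).$$

Let $\hat z_j$ be the symbol of the spike in block $j$. Then $\mathbb E[N_{j,z}\mid S]\le\mathbf 1\{z=\hat z_j\}+W^{-\lambda}$, and distinct blocks are conditionally independent. The contribution of a check $\mathcal C$ to the second sum is therefore at most

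$$\mathbf 1\{\hat z\text{ fails }\mathcal C\}+(1+6W^{-\lambda})^4-1.$$

Since $c$ is proper, $z^\star$ passes every check. By (10), the indicator above has expectation at most $76/m^2$. Summing over blocks and checks gives

$$\mathbb Eq(X^\circ)=\mathcal O(mW^{-\lambda}+1/m)=o(1).$$

By (13), the mean of $T$ on one copy of the data is at most $1/8$ for large $n$.

**The test.** Write $y=(y^1,\dots,y^K)$ for the copies of a vector in $\mathbb R^d$, and define

$$\mathcal E=\Big\{y:\frac1K\sum_{k=1}^KT(y^k)\le\frac14\Big\},\qquad\mathcal G=\Big\{x:\min_kq(x^k)\le\frac12\Big\}.$$

Under $p_c$, the terms in the average are independent with mean at most $1/8$. For fixed $x\notin\mathcal G$ and $y=x+\sigma_0\xi$, they are independent with mean at least $3/8$, by (13). Hoeffding's inequality therefore bounds both $p_c(\mathcal E^{\mathsf c})$ and $\mathbb P(x+\sigma_0\xi\in\mathcal E)$ by

$$\exp\Big(-\frac{K}{128W^{58}}\Big)\le e^{-W/128}\le2^{-n}.$$

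If $Z$ satisfies (6), it follows that

$$\eta-2^{-n}\le\mathbb P(Z+\sigma_0\xi\in\mathcal E)\le\mathbb P(Z\in\mathcal G)+2^{-n}.$$

On the event $Z\in\mathcal G$, some copy rounds to a valid vector with probability at least $1/2$, by (12). The procedure thus succeeds with probability at least $\eta/2-2^{-n}$. ∎

### B.3 Proof of Theorem 3

Suppose that an algorithm achieves (6) in time $t=t(d)$, so that it reads at most $t$ samples. Given an arbitrary graph $\Gamma$, run the algorithm for at most $t$ steps on samples from the simulator in Theorem 1(c). Apply the procedure of Theorem 2 to its output, and accept only if this produces a proper colouring.

A graph that is not 3-colourable is never accepted. Otherwise, fix a proper colouring $c$. The simulated dataset is within total variation $t\,2^{-n}$ of a dataset drawn from $p_c$. By Theorem 2, the acceptance probability is at least

$$\eta/2-(t+1)2^{-n}.$$

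In (a), both $t$ and $1/\eta$ are polynomial in $n$, so this probability is at least $\eta/4$ for large $n$. Repeating $\mathcal O(1/\eta)$ times places the NP-complete problem of 3-colourability in $\mathsf{RP}$. This contradicts A1.

In (b), choose $0<\delta'<1/(\kappa(\nu+2))$. Since $d\le n^{\kappa(\nu+2)}$, both $t$ and $1/\eta$ are $2^{o(n)}$. The same repetition decides 3-colourability in time $2^{o(n)}$, contradicting A2. ∎

### B.4 Proof of Corollary 1

Let the learned model have noise level $\hat\sigma\ge\sigma_0$. In each case we produce a latent vector $X$ and output

$$Z=g_\beta(X)+\sqrt{\hat\sigma^2-\sigma_0^2}\;\xi.$$

Then $Z+\sigma_0\xi$ has the law of $X$ passed through the learned decoder.

Overlap is nonnegative and concave in each argument. It is therefore enough to show that, with constant probability over the training run, the conditional law of $Z+\sigma_0\xi$ has inverse polynomial overlap with $p_c$. This contradicts Theorem 3(a).

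**Part (a).** By (2), the overlap of $p_c$ and $p_\theta$ is at least $d^{-C}/2$. Draw $X$ from the learned prior with total variation error at most $d^{-C}/4$. The resulting overlap is at least $d^{-C}/4$.

**Part (b).** We use the counting argument of Barron and Cover (1991). Let $\Delta=C\log d$ and $\mathcal A_\theta=\int\sqrt{p_c\,p_\theta}$. For a fixed model, Markov's inequality bounds the probability of the empirical likelihood condition by

$$\mathbb P\Big(\prod_{i=1}^M\sqrt{p_\theta(y_i)/p_c(y_i)}\ge e^{-M\Delta/2}\Big)\le\big(e^{\Delta/2}\mathcal A_\theta\big)^M.$$

There are fewer than $2^{M+1}$ descriptions of length at most $M$. The probability that some described model with $\mathcal A_\theta\le e^{-\Delta/2}/4$ meets the condition is thus at most $2^{1-M}\le1/4$.

With probability at least $1/4$, the learner therefore succeeds with $\mathcal A_\theta>e^{-\Delta/2}/4$. By Cauchy–Schwarz,

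$$\int\min(p_c,p_\theta)\ge\mathcal A_\theta^2/2\ge d^{-C}/32.$$

Drawing $X$ from the learned prior with error at most $d^{-C}/64$ leaves overlap at least $d^{-C}/64$.

**Part (c).** Take a fresh observation $Y\sim p_c$ and draw $X\sim\mathsf R(\cdot\mid Y)$. Averaging $p_\theta(\cdot\mid y)$ over $y\sim p_\theta$ gives the prior $p_\alpha$. Hence

$$\mathrm{TV}(\mathcal L(X),p_\alpha)\le\mathbb E\,\mathrm{TV}\big(\mathsf R(\cdot\mid Y),p_\theta(\cdot\mid Y)\big)+\mathrm{TV}(p_c,p_\theta).$$

Applying the decoder cannot increase total variation, so $\mathcal L(Z+\sigma_0\xi)$ is within this distance of $p_\theta$. By the triangle inequality and the hypothesis, it is within $1-d^{-C}$ of $p_c$. ∎
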